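# A Sharp Analysis of Polynomial Estimators for the Rasch Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan, Chiang, and Studer computed the mean squared error (MSE) of the best linear estimator for the Rasch model and found that it does not vanish as the data grow. We ask how much is gained by allowing polynomials of degree $D$ in the responses. For the noiseless model, we determine the largest possible gain over all patterns of missing data. For odd $D$, it is exactly $(D+1)(D+2)/6$ when percentiles are estimated, and an explicit quantity of order $D^2\log D$ when abilities are estimated. Noise changes the answer: at every finite signal-to-noise ratio, the residual MSE decays exponentially in $D$. We also give a test-linking problem on which polynomials of degree $n^{1/4-o(1)}$ learn nothing, while a linear-time estimator succeeds even if a constant fraction of the responses is flipped at random.

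## 1. Introduction

This paper determines how far polynomial estimators can improve on linear ones under the Rasch model (Rasch, 1960). With the probit link, the response $Y_{u,i}\in\{-1,+1\}$ of user $u$ to item $i$ satisfies
$$
\mathbb P(Y_{u,i}=1)=\Phi(a_u-d_i),
$$
where $\Phi$ is the standard normal distribution function, with density $\phi$. The abilities $a_u$ and difficulties $d_i$ are independent $\mathcal N(0,\sigma^2)$ variables, so $\sigma$ sets the signal-to-noise ratio (SNR).

Lan, Chiang, and Studer (2018) obtained the exact MSE of the linear minimum MSE (L-MMSE) estimator when $U$ users answer all of $Q$ items. As $U,Q\to\infty$, it converges to
$$
\sigma^2\Big(1-\frac{\rho}{\arcsin\rho}\Big),\qquad \rho=\frac{\sigma^2}{2\sigma^2+1}. \tag{1}
$$
At high SNR, this residual MSE is a fraction $1-3/\pi$ of the prior variance. They also note that, with missing data, the MSE depends on which responses are observed.

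Since the responses are binary, the optimal posterior mean (PM) estimator is itself a polynomial in them. The L-MMSE and PM estimators are therefore the two ends of a hierarchy indexed by the degree. How quickly does the residual (1) disappear along this hierarchy, and how much can degree $D$ gain for an arbitrary pattern of missing data?

### 1.1. Contributions

For the noiseless model, we prove a closed-form lower bound on the error covariance of polynomial estimators. It holds for every degree and every pattern of missing data, and its constant is optimal at every degree (Theorem 1).

We then study two cases. With complete data, the noiseless residual is asymptotic to $1/(2D^2\log D)$, while the residual at any finite SNR is exponentially small in $D$ (Theorem 2). With sparse data, we construct estimators that asymptotically attain the lower bound, also for polynomially growing degree (Theorem 4), and we separate polynomials from a simple linear-time estimator (Theorem 5).

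## 2. Rasch Model and Polynomial Estimation

A *design* is a simple bipartite graph on $N$ users and items whose edges are the observed pairs. Let $\mathbf L$ be its Laplacian. We write $a_u=\sigma x_u$ and $d_i=\sigma x_i$, so that $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I)$ and
$$
Y_{u,i}=\operatorname{sign}(x_u-x_i+w_{u,i}/\sigma)
$$
with independent standard normal $w_{u,i}$. The case $\sigma=\infty$ is the noiseless, or Guttman, model. We estimate both $\mathbf x$ and the vector $\mathbf t$ of *percentiles* $t_v=\Phi(x_v)$.

### 2.1. Polynomial Estimators

Let $\mathcal P_D$ be the space of polynomials of degree at most $D$ in the observed responses. The coefficients may depend on the design and on $\sigma$. For a random vector $\boldsymbol\theta$, the best degree-$D$ estimator is its entrywise orthogonal projection onto $\mathcal P_D$. We denote its error covariance by $\mathbf M_D(\boldsymbol\theta)$, so that for every vector $\mathbf c$,
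$$
\mathbf c^T\mathbf M_D(\boldsymbol\theta)\mathbf c=\min_{p\in\mathcal P_D}\mathbb E(\mathbf c^T\boldsymbol\theta-p)^2 .
$$

Negating $\mathbf x$ and the noise negates the responses and $\mathbf t-\frac12\mathbf 1$. Monomials of even degree are thus orthogonal to those of odd degree and to both centered targets. Hence $\mathbf M_{D+1}=\mathbf M_D$ for odd $D$, for both $\mathbf x$ and $\mathbf t$.

### 2.2. Existing Performance Guarantees

Error bounds for likelihood-based and spectral estimators in the Rasch model appear in Nguyen and Zhang (2022), Chen et al. (2023), and Yang and Ma (2026). Shah et al. (2016) express minimax rates for pairwise comparisons through the Laplacian. These results do not restrict the degree of the estimator.

The MSE of the best degree-$D$ estimator was proposed as a measure of computational hardness by Schramm and Wein (2022). It is known sharply for spiked matrix models, where it matches approximate message passing (Montanari and Wein, 2022; Fu et al., 2026). For ranking and seriation, existing lower bounds identify signal strengths below which polynomials fail (Kunisky et al., 2024; Even et al., 2025; Carpentier and Verzelen, 2025). We know of no earlier bound that holds with the optimal constant for all comparison graphs and all degrees.

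Our lower bound uses a dual certificate, as in Sohn and Wein (2025), and follows the pattern of the van Trees inequality (Gill and Levit, 1995). Wu (2026), in work on quantum selection, uses the fact that a degree-$D$ polynomial in comparisons averages to a degree-$D$ polynomial in the rank of one element. We need a two-element version of this fact.

Efficient algorithms are known to outperform low-degree polynomials in some problems. Examples include reconstruction on trees (Koehler and Mossel, 2022), estimation problems that are unstable under noise (Yu and Zadik, 2026), and several noise-tolerant problems (Błasiok et al., 2026; Jia and Vijayaraghavan, 2026; Mao, 2026). Theorem 5 gives an example in a classical response model.

## 3. Main Results

Let $P_k$ be the Legendre polynomial with $P_k(1)=1$, and define
$$
K=(D+1)(D+2),\qquad
\ell_k=\int_0^1\Phi^{-1}(t)P_k(2t-1)\,dt,\qquad
r_D=1-\sum_{k\le D}(2k+1)\ell_k^2 .
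$$
The $\ell_k$ are the L-moments of the normal distribution (Hosking, 1990). They vanish for even $k$, and $\ell_1=1/\sqrt\pi$, so $r_1=1-3/\pi$. The following theorem is proved in Appendix A.

**Theorem 1.** *Let $\sigma=\infty$. For every design,*
$$
\mathbf M_1(\mathbf t)=\tfrac1{12}(\mathbf I+\mathbf L)^{-1},\qquad
\mathbf M_1(\mathbf x)=\big(1-\tfrac3\pi\big)\mathbf I+\tfrac3\pi(\mathbf I+\mathbf L)^{-1}, \tag{2}
$$
*and for every odd $D$,*
$$
\mathbf M_D(\mathbf t)\succeq\frac{6}{(D+1)(D+2)}\,\mathbf M_1(\mathbf t),\qquad
\mathbf M_D(\mathbf x)\succeq\frac{r_D}{r_1}\,\mathbf M_1(\mathbf x). \tag{3}
$$
*For each odd $D$, neither constant in (3) can be increased.*

As matrix inequalities, these bounds cover individual users, differences between users, and group averages. The constant for abilities is approached by complete designs, and the constant for percentiles by sparse ones.

**Remark 1.** The linear estimator behind (2) is a generalized row sum in the sense of Chebotarev (1994). For complete designs, (2) is the high-SNR limit of the formula in Theorem 3 of Lan, Chiang, and Studer (2018). The numerator printed there as $sQ(Q+U-3)+1$ should read $sQ(Q+U-3)+Q$, which does not affect (1).

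### 3.1. First Case: Complete Designs

Let $r_D(\sigma)$ be the limit of $[\mathbf M_D(\mathbf x)]_{u,u}$ on complete designs as $U,Q\to\infty$. The limit exists by monotonicity, and (1) equals $\sigma^2r_1(\sigma)$. The next result is proved in Appendix B.

**Theorem 2.** *Without noise,*
$$
r_D(\infty)=r_D\sim\frac1{2D^2\log D}\qquad(D\to\infty).
$$
*For $0<\sigma<\infty$, there is a constant $C_\sigma$ such that for all $D\ge1$,*
$$
0<r_D(\sigma)\le C_\sigma\,\kappa^{3\rho D/4},\qquad
\kappa=\frac{\sqrt{1+4\sigma^2}-1}{\sqrt{1+4\sigma^2}+1}<1 .
$$

No finite degree removes the residual. At high degree, however, noisy responses leave a far smaller residual than noiseless ones. Without noise, the conditional mean of every monomial is a polynomial in the user's percentile, which powers of the raw score already supply. With noise, products of responses along paths supply new functions of the ability.

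The noiseless bounds persist when the SNR is large relative to the design; see Appendix C.

**Proposition 3.** *There is an absolute constant $C$ such that, for every design, every $D$, and $\boldsymbol\theta\in\{\mathbf x,\mathbf t\}$, the error covariances at $\sigma$ and at $\infty$ satisfy*
$$
\mathbf M_D^{\sigma}(\boldsymbol\theta)\succeq(1-CN/\sqrt\sigma)\,\mathbf M_D^{\infty}(\boldsymbol\theta).
$$

By Theorem 2, the factor cannot be replaced by a positive function of $\sigma$ alone.

### 3.2. Second Case: Sparse Designs

In Appendix D, we construct an explicit estimator that matches the percentile bound.

**Theorem 4.** *Let $\sigma=\infty$, let $D$ be odd, and let $Q\ge17D^{10}$. Suppose that user $u$ answers exactly $Q$ items, that each of them has at least $Q$ users, and that no two users share more than one item. Then, for an absolute constant $C$,*
$$
\frac1{2(D+1)(D+2)(Q+1)}\le[\mathbf M_D(\mathbf t)]_{u,u}\le\frac{1+CD^5/\sqrt Q}{2(D+1)(D+2)\,Q}.
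$$

Incidence graphs of projective planes provide such designs with $Q$ arbitrarily large. Theorem 4 gives the exact first-order MSE for all odd $D=o(Q^{1/10})$. It also shows that the PM estimator of $t_u$ has MSE $O(Q^{-6/5})$, so the L-MMSE upper bound can be loose by a polynomial factor.

We next consider a test-linking problem. A cohort $B$ of $n$ users has not taken a test $A$ of $n$ items, and we want the difference of their mean percentiles,
$$
\theta=\frac1n\sum_{u\in B}t_u-\frac1n\sum_{i\in A}t_i,\qquad\operatorname{Var}\theta=\frac1{6n}.
$$
The design contains $m=\lceil\sqrt n\log^4n\rceil$ further users $u_j$ and $m$ further items $i_j$. User $u_j$ answers all of $A$ and the single item $i_j$. All of $B$ answer every $i_j$. The following theorem is proved in Appendix E.

**Theorem 5.** *Let $\sigma=\infty$, and flip each response independently with a fixed, known probability $\epsilon\in[0,\frac12)$. If $D=o(n^{1/4}/\log^2n)$, then every degree-$D$ estimator of $\theta$ has MSE at least $(1-o(1))\operatorname{Var}\theta$. There is an estimator, computable in time linear in the number of responses, with MSE $O(\operatorname{Var}\theta/\log^2n)$.*

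The efficient estimator uses a linking response only when preliminary scores place the user and the item close together. This idea comes from the multistage sorting algorithm of Mao, Weed, and Rigollet (2018).

## 4. Numerical Results

The table evaluates the constants of Theorem 1 from the standard normal L-moment ratios $\ell_3/\ell_1\approx0.12260$, $\ell_5/\ell_1\approx0.04366$, and $\ell_7/\ell_1\approx0.02184$. No proof depends on these values.

| Degree | Noiseless residual $r_D$ | Largest gain, abilities | Largest gain, percentiles |
|---|---|---|---|
| 1 or 2 | 0.0451 | 1 | 1 |
| 3 or 4 | 0.0116 | 3.9 | 10/3 |
| 5 or 6 | 0.0049 | 9.2 | 7 |
| 7 or 8 | 0.0026 | 17.2 | 12 |

For example, cubic estimators remove about three quarters of the residual $1-3/\pi$.

## 5. Conclusions

We have found the exact factor by which degree-$D$ estimators can improve on the L-MMSE estimator in the noiseless Rasch model, and we have shown that probit noise makes the residual MSE exponentially small in $D$. Two questions remain open. We have no matching lower bound on $r_D(\sigma)$ at finite SNR, where monomials other than paths may give faster decay. We also do not know the largest degree for which the first-order formula of Theorem 4 holds.

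## Appendix A. Proof of Theorem 1

Here $\sigma=\infty$, and inner products and norms refer to Lebesgue measure on $[0,1]$ or $[0,1]^2$. Let $\mathcal R$ be the space of functions $q(s,t)$ that equal a polynomial $q_+$ on $\{t<s\}$ and a polynomial $q_-$ on $\{s<t\}$, both of total degree at most $D$. The jump across the diagonal is $[q](t)=q_+(t,t)-q_-(t,t)$.

### A.1. A van Trees inequality for polynomials

**Lemma 6.** *Let $p\in\mathcal P_D$. Then $\mathbb E[p\mid t_v]$ is a polynomial of degree at most $D$ in $t_v$, and $q_{vv'}(s,t)=\mathbb E[p\mid t_v=s,t_{v'}=t]$ belongs to $\mathcal R$ for $v\ne v'$. For every polynomial $h$ with $h(0)=h(1)=0$,*
$$
-\mathbb E[h'(t_v)p]=\sum_{v'\sim v}\langle h,[q_{vv'}]\rangle. \tag{4}
$$

*Proof.* View a monomial as a graph with at most $D$ edges. Components that contain no conditioned vertex contribute a constant factor. The remaining components contain $k\le D$ unconditioned vertices, and their contribution depends only on the order of their vertices. For $t<s$, each possible order has conditional probability $t^a(s-t)^b(1-s)^c/(a!\,b!\,c!)$ with $a+b+c=k$. The case $s<t$ and the case of one conditioned vertex are the same.

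For (4), fix all percentiles except $t_v$; they are almost surely distinct. As a function of $t_v$, the estimator $p$ is a step function, with a jump $J_{v'}$ at the percentile of each neighbor $v'$. Integration by parts gives $-\int_0^1h'p\,dt_v=\sum_{v'\sim v}h(t_{v'})J_{v'}$. By bounded convergence, $\mathbb E[J_{v'}\mid t_{v'}=t]=[q_{vv'}](t)$. Taking expectations proves (4). ∎

**Lemma 7.** *Let $h\neq0$ be as in Lemma 6. Let $H$ be bounded, with $H(s,t)=-H(t,s)$ and $\int_0^1H(s,t)\,dt=0$. Suppose that*
$$
\mathbb E[H(t_v,t_{v'})p]=\langle h,[q_{vv'}]\rangle \tag{5}
$$
*for all $p\in\mathcal P_D$ and $v\sim v'$. Then for every $f\in L^2[0,1]$, applied entrywise,*
$$
\mathbf M_D(f(\mathbf t))\succeq\langle f,h'\rangle^2\big(\|h'\|^2\mathbf I+\|H\|^2\mathbf L\big)^{-1}.
$$

*Proof.* Define $\mathbf z$ by
$$
z_v=-h'(t_v)-\sum_{v'\sim v}H(t_v,t_{v'}).
$$
By (4) and (5), each $z_v$ is orthogonal to $\mathcal P_D$. Since $H$ has zero marginals, the terms of distinct edges are orthogonal to each other and to every function of a single percentile. Antisymmetry then gives
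$$
\mathbb E[\mathbf z\mathbf z^T]=\|h'\|^2\mathbf I+\|H\|^2\mathbf L .
$$
The error $\mathbf e$ of the best estimator satisfies $\mathbb E[\mathbf e\mathbf z^T]=\mathbb E[f(\mathbf t)\mathbf z^T]=-\langle f,h'\rangle\mathbf I$. The claim follows from $\mathbb E[\mathbf e\mathbf e^T]\succeq\mathbb E[\mathbf e\mathbf z^T]\,\mathbb E[\mathbf z\mathbf z^T]^{-1}\,\mathbb E[\mathbf z\mathbf e^T]$. ∎

### A.2. Percentiles

For odd $D$, choose
$$
h(t)=1-P_{D+1}(2t-1),\qquad H(s,t)=h'\big((s-t)\bmod 1\big). \tag{6}
$$
Then $h(0)=h(1)=0$, $h(1-t)=h(t)$, and $h'(0)=K=-h'(1)$. Consequently, $H$ has zero marginals, and $H(s,t)=\operatorname{sign}(s-t)h'(|s-t|)$ is antisymmetric.

By orthogonality, $\langle h,\Gamma\rangle=\int_0^1\Gamma$ for polynomials $\Gamma$ of degree at most $D$. Integration by parts therefore gives
$$
\langle h',\Gamma\rangle=\Gamma(0)-\Gamma(1)\qquad\text{if }\deg\Gamma\le D+1. \tag{7}
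$$
In particular, $\langle h',t\rangle=-1$ and $\|H\|^2=\|h'\|^2=2K$.

For $q\in\mathcal R$, the function
$$
\Gamma(r)=\int_0^{1-r}\big(q_+(t+r,t)-q_-(t,t+r)\big)\,dt
$$
is a polynomial of degree at most $D+1$ with $\Gamma(1)=0$. Hence
$$
\langle H,q\rangle=\langle h',\Gamma\rangle=\Gamma(0)=\int_0^1[q]=\langle h,[q]\rangle,
$$
which verifies (5). Lemma 7 yields
$$
\mathbf M_D(f(\mathbf t))\succeq\frac{\langle f,h'\rangle^2}{2K}(\mathbf I+\mathbf L)^{-1},
\qquad
\mathbf M_D(\mathbf t)\succeq\frac1{2K}(\mathbf I+\mathbf L)^{-1}. \tag{8}
$$

For $D=1$, we have $h'(t)=6-12t$ and $H(s,t)=6\operatorname{sign}(s-t)-12(s-t)$. Thus
$$
\mathbf z=12(\mathbf I+\mathbf L)(\mathbf t-\tfrac12\mathbf 1)-6\mathbf b,
$$
where $b_v=\sum_{v'\sim v}\operatorname{sign}(t_v-t_{v'})$ is linear in the responses. The estimator $\frac12\mathbf 1+\frac12(\mathbf I+\mathbf L)^{-1}\mathbf b$ has error $\frac1{12}(\mathbf I+\mathbf L)^{-1}\mathbf z$, whose covariance is $\frac1{12}(\mathbf I+\mathbf L)^{-1}$. It attains (8), which proves (2) and (3) for percentiles.

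### A.3. The normal L-moments

**Lemma 8.** *Along odd $k$, the numbers $\mu_k=k(k+1)\ell_k$ are positive and nonincreasing, and $\mu_k\sim(\log k)^{-1/2}$.*

*Proof.* Put $F(z)=\Phi^{-1}(\frac{1+z}2)$ and $\psi(z)=\frac12(1-z^2)F'(z)$. The function $\psi$ is even and vanishes at $\pm1$. Legendre's equation and integration by parts give, for odd $k$,
$$
\mu_k=\int_{-1}^1\psi P_k'\,dz=-2\int_0^1\psi'P_k\,dz. \tag{9}
$$

*Asymptotics.* The Mills ratio $\Lambda(x)=\Phi(-x)/\phi(x)$ satisfies $\Lambda(x)\sim1/x$ and $\Lambda'(x)=O(x^{-2})$. Since $F'=\Lambda(F)/(1-z)$ and $\psi=\frac{1+z}2\Lambda(F)$, we obtain
$$
\psi(1-y)\sim(2\log(1/y))^{-1/2}\quad(y\to0),\qquad
|\psi'(1-y)|\le\frac{C}{y\log^{3/2}(2/y)}\quad(0<y\le1).
$$
Split the last integral in (9) at $y=1-z=k^{-2}$. For smaller $y$, use $|1-P_k(1-y)|\le k^2y$. For larger $y$, use Bernstein's bound $|P_k(1-y)|\le(k^2y)^{-1/4}$. This gives
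$$
\mu_k=2\psi(1-k^{-2})+O(\log^{-3/2}k)\sim(\log k)^{-1/2}.
$$

*Monotonicity.* Write $F'(z)=\sqrt{\pi/2}\sum_{n\ge0}c_nz^{2n}$, where $c_0=1$. The equation $(1/F')'=-F$ gives
$$
c_n=\sum_{j=1}^n\alpha_jc_{n-j},\qquad\alpha_j=\frac\pi2\,\frac{c_{j-1}}{2j(2j-1)},
$$
so all $c_n$ are positive. We show that they are log-convex by the argument of de Bruijn and Erdős (1953). First, $c_0c_2=c_1^2+\alpha_2\ge c_1^2$. For $n\ge1$, expanding the right side with the recursion verifies
$$
\alpha_{n+1}(c_nc_{n+2}-c_{n+1}^2)=\sum_{j=1}^n(c_{n+1}c_{j-1}-c_nc_j)(\alpha_{n+2}\alpha_{n+1-j}-\alpha_{n+1}\alpha_{n+2-j}).
$$
If $c_0,\dots,c_{n+1}$ is log-convex, then so is $\alpha_1,\dots,\alpha_{n+2}$, and every factor on the right is nonnegative. This completes the induction.

Since $F'$ is analytic along $[0,1)$, Pringsheim's theorem shows that its series has radius of convergence at least one. The nondecreasing ratios $c_{n+1}/c_n$ are therefore at most one. Hence $\psi(z)=\psi(0)-\sum_{n\ge1}\nu_nz^{2n}$ with $\nu_n\ge0$ and $\sum\nu_n=\psi(0)$. Rodrigues' formula gives $\int_{-1}^1z^{2n}P_{k+1}\,dz\ge0$. Using $P_{k+2}'-P_k'=(2k+3)P_{k+1}$ in (9), we conclude that
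$$
\mu_{k+2}-\mu_k=(2k+3)\int_{-1}^1\psi P_{k+1}\,dz\le0 .
$$
Positivity follows from monotonicity and the asymptotics. ∎

By Parseval's identity and Lemma 8,
$$
r_D=\sum_{k>D,\ k\text{ odd}}\frac{(2k+1)\mu_k^2}{k^2(k+1)^2}\sim\frac1{2D^2\log D}. \tag{10}
$$
Moreover, $\frac{2k+1}{k^2(k+1)^2}\le\frac1{2(k-1)k}-\frac1{2(k+1)(k+2)}$. For odd $D$, telescoping gives
$$
r_D\le\frac{\mu_3^2}{2K}. \tag{11}
$$

### A.4. Abilities

Let $f_D$ be the projection of $\Phi^{-1}$ onto polynomials of degree at most $D$. The variables $x_v-f_D(t_v)$ are independent and centered, with variance $r_D$. They are orthogonal to all $f_D(t_{v'})$ and, by Lemma 6, to $\mathcal P_D$. Thus
$$
\mathbf M_D(\mathbf x)=r_D\mathbf I+\mathbf M_D(f_D(\mathbf t)).
$$
Since $f_1(t)=\frac6{\sqrt\pi}(t-\frac12)$, this proves (2) for abilities.

Now let $D\ge3$ be odd. For $h$ in (6), the expansion $P'_{D+1}=\sum_{k\le D,\,k\text{ odd}}(2k+1)P_k$ and Lemma 8 give
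$$
\beta:=-\langle f_D,h'\rangle=2\sum_{k\le D}(2k+1)\ell_k\ge\sqrt{12(1-r_1)}+\tfrac76\mu_3 .
$$
Put $\omega=\sqrt{(1-r_1)/r_1}=\sqrt{3/(\pi-3)}<4.61$. Since $7\ell_3^2\le r_1$, we have $\mu_3^2\le144r_1/7$. Therefore
$$
\beta/\mu_3\ge\sqrt{7/12}\,\omega+\tfrac76\ge\omega,
$$
where the last step uses $(1-\sqrt{7/12})\,\omega<0.24\cdot4.61<7/6$. By (11), $\beta^2/(2K)\ge\omega^2r_D$. Now (8) yields
$$
\mathbf M_D(\mathbf x)\succeq r_D\big(\mathbf I+\omega^2(\mathbf I+\mathbf L)^{-1}\big)=\frac{r_D}{r_1}\mathbf M_1(\mathbf x).
$$

It remains to show that the constants are optimal. The ratio $[\mathbf M_D]_{u,u}/[\mathbf M_1]_{u,u}$ tends to $r_D/r_1$ for abilities on complete designs, by Theorem 2. It tends to $6/K$ for percentiles on projective planes, by Theorem 4. The proofs of those theorems do not use this optimality claim. ∎

## Appendix B. Proof of Theorem 2

We work in $L^2(\phi)$ and write $x$ for the identity function. Let $\mathcal V_D$ be the span of the functions $\mathbb E[p\mid x_u=\cdot\,]$, where $p$ ranges over monomials of degree at most $D$ in arbitrarily large complete designs. There are finitely many rooted graphs with at most $D$ edges, so $\mathcal V_D$ is finite-dimensional. We claim that
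$$
r_D(\sigma)=\operatorname{dist}(x,\mathcal V_D)^2. \tag{12}
$$
Jensen's inequality gives the lower bound. For the upper bound, take many copies of a monomial that share no vertex other than $u$. They are bounded and i.i.d. given $x_u$, so their average converges in mean square to its conditional mean.

The space $\mathcal V_D$ is closed and consists of bounded functions, so $r_D(\sigma)>0$. For $\sigma=\infty$, Lemma 6 shows that its elements are polynomials of degree at most $D$ in $t_u$, and stars centered at $u$ give all powers $(2t_u-1)^k$ with $k\le D$. Thus $r_D(\infty)=r_D$, and (10) gives the asymptotics.

Let $\sigma<\infty$. Constants below depend only on $\sigma$. Define
$$
Tf(x)=\int\Phi(\sigma(x-y))f(y)\phi(y)\,dy,\qquad Sf=Tf-\tfrac12\langle f,1\rangle .
$$
The operator $S$ is skew-adjoint. The product of the responses along a path of length $k$ from $u$ has conditional mean $\pm2^kS^k1$. By (12), it suffices to bound $\langle f,x\rangle^2$ for unit vectors $f$ orthogonal to $1,S1,\dots,S^D1$.

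*Step 1: the eigenvalues of $T$ are real and nonnegative.* The kernel $\Phi(z-z')=\int\mathbb 1\{w\le z\}\phi(w-z')\,dw$ is a composition of totally nonnegative kernels, so it is totally nonnegative (Karlin, 1968). In percentile coordinates, the kernel of $T$ is bounded and continuous on $(0,1)^2$. Its step approximations on uniform grids therefore converge to $T$ in Hilbert–Schmidt norm. They are given by totally nonnegative matrices, whose eigenvalues are real and nonnegative by the Gantmacher–Krein theorem. Every nonzero eigenvalue of the compact operator $T$ is a limit of their eigenvalues. We list the eigenvalues of $T$ with multiplicity as $\lambda_1\ge\lambda_2\ge\cdots\ge0$, padding with zeros if needed.

*Step 2: the singular values of $T$ decay geometrically.* We have $(Tf)'=Gf$, where $G$ has kernel $\sigma\phi(\sigma(x-y))$. The eigenvalues of the positive operator $G$ on $L^2(\phi)$ form a geometric sequence with ratio $\kappa$ (Rasmussen and Williams, 2006, Section 4.3.1). The Gaussian Poincaré inequality gives $\|Tf-\langle Tf,1\rangle\|\le\|Gf\|$, so the singular values satisfy $s_{j+1}(T)\le s_j(G)$. Hence $s_j(T)\le b\kappa^j$ for some constant $b$. Weyl's inequality $\lambda_1\cdots\lambda_j\le s_1\cdots s_j$ then gives $\lambda_j\le b\kappa^{j/2}$.

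*Step 3: an approximate Cayley–Hamilton identity.* Let $\pi(z)=\prod_{j\le D}(z-\lambda_j)$. Then $\pi(T)$ is the coefficient of $\zeta^D$ in
$$
\Psi(\zeta)=\prod_{j\le D}(1-\zeta\lambda_j)\,(I-\zeta T)^{-1}.
$$
For trace-class $T$, the function $\prod_{j\ge1}(1-\zeta\lambda_j)(I-\zeta T)^{-1}$ extends to an entire function with norm at most $\prod_{j\ge1}(1+|\zeta|s_j(T))$ (Gohberg and Krein, 1969, Theorem V.5.1). Thus $\Psi$ is analytic on the disk $|\zeta|\le\kappa^{-D/2}/b$, where
$$
\|\Psi(\zeta)\|\le\frac{\prod_{j\ge1}(1+\kappa^{j-D/2})}{\prod_{j\ge1}(1-\kappa^{j/2})}\le C\kappa^{-D^2/8}.
$$
Cauchy's estimate gives $\|\pi(T)\|\le Cb^D\kappa^{3D^2/8}$.

*Step 4: $Sf$ is small.* We have $\langle S^kf,1\rangle=0$ for $k\le D$. By induction, $T^kf=S^kf$ for $k\le D$, so $\pi(T)f=\pi(S)f$. The spectrum of $S$ is imaginary and the roots of $\pi$ are real, so $|\pi(z)|\ge|z|^D$ on that spectrum. The spectral theorem and Jensen's inequality give
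$$
\|Sf\|^D\le\|S^Df\|\le\|\pi(S)f\|\le\|\pi(T)\| .
$$
Therefore $\|Sf\|\le C\eta$, where $\eta=\kappa^{3D/8}$.

*Step 5: approximating $x$ from the range of $S$.* Let $g_R=\mathbb 1_{[-R,R]}/\phi$, so that $\|g_R\|\le Ce^{R^2/4}$. For standard normal $W$,
$$
Sg_R(x)=\int_{-R}^R\big(\Phi(\sigma(x-y))-\tfrac12\big)\,dy=\mathbb E\max\{-R,\min\{R,x+W/\sigma\}\}.
$$
With $\tau^2=1+\sigma^{-2}$, Jensen's inequality gives
$$
\|x-Sg_R\|^2\le\mathbb E(\tau|W|-R)_+^2\le\tau^2e^{-R^2/(2\tau^2)}.
$$
It follows that
$$
|\langle f,x\rangle|\le\|x-Sg_R\|+\|Sf\|\,\|g_R\|\le\tau e^{-R^2/(4\tau^2)}+C\eta e^{R^2/4}.
$$
Choose $R$ so that $e^{-R^2/(4\tau^2)}=\eta^\rho$. Since $\rho=1/(1+\tau^2)$, both terms are $O(\eta^\rho)$. Hence $r_D(\sigma)\le C\eta^{2\rho}=C\kappa^{3\rho D/4}$. ∎

## Appendix C. Proof of Proposition 3

Generate the noisy responses $Y^\sigma$ and the noiseless responses $Y^\infty$ from the same $\mathbf x$, and let $O$ be the order of the entries of $\mathbf x$. A union bound over all pairs of vertices gives
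$$
\mathbb P(Y^\sigma\ne Y^\infty\mid\mathbf x)\le\sum_{\{v,v'\}}\Phi(-\sigma|x_v-x_{v'}|).
$$
The sum is a symmetric function of $\mathbf x$, so it is independent of $O$. Its mean is at most $CN^2/\sigma$.

Fix $\mathbf c$ and $p\in\mathcal P_D$, and put $e=\mathbf c^T\boldsymbol\theta-p(Y^\infty)$. Given $O$, the responses $Y^\infty$ are constant. The conditional law of $\boldsymbol\theta$ is Gaussian restricted to a convex cone or uniform on a simplex, and so is log-concave. Real log-concave variables satisfy $\mathbb Ee^4\le C(\mathbb Ee^2)^2$ with an absolute constant (Borell, 1974). The conditional Cauchy–Schwarz inequality now gives
$$
\mathbb E(\mathbf c^T\boldsymbol\theta-p(Y^\sigma))^2\ge\mathbb Ee^2-\mathbb E\big[e^2\mathbb 1\{Y^\sigma\ne Y^\infty\}\big]\ge(1-CN/\sqrt\sigma)\,\mathbb Ee^2 .
$$
The claim is trivial if the factor is negative, and otherwise follows by minimizing over $p$. ∎

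## Appendix D. Proof of Theorem 4

The lower bound follows from (8) and $[(\mathbf I+\mathbf L)^{-1}]_{u,u}\ge1/(1+Q)$.

*The estimator.* Put $s=t_u$ and $n=Q-1$, and label the items of $u$ by $1,\dots,Q$. For each item $i$, choose $n$ other users $v_{ij}$, indexed by $j\ne i$. All these users are distinct. Define
$$
B_i=\mathbb 1\{t_i<s\},\qquad W_{ij}=1-B_i+B_j-\mathbb 1\{t_{v_{ij}}<t_i\}.
$$
Each $W_{ij}$ is affine in the responses. Given $(s,t_i)$, the $n$ variables $W_{ij}$ are i.i.d., with mean $R_i=(s-t_i)\bmod1$ and variance at most $1/2$.

With $h$ from (6), let $g(r)=h'(r)/(2K)=\sum_{k\le D}g_kr^k$. By (7) and $|P'_{D+1}|\le P'_{D+1}(1)$ on $[-1,1]$,
$$
\int_0^1g=0,\qquad\int_0^1g^2=\frac1{2K},\qquad\int_0^1g'=-1,\qquad\max_{[0,1]}|g|=\frac12 .
$$
Let $E_k$ denote the average of all products of $k$ distinct entries of an $n$-vector. Our degree-$D$ estimator is
$$
\hat s=\frac1Q\sum_{i=1}^Q(B_i+\hat g_i),\qquad\hat g_i=\sum_{k\le D}g_kE_k\big((W_{ij})_{j\ne i}\big).
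$$

*The error.* Expanding about $R_i$ gives
$$
\hat g_i=\sum_{k\le D}\frac{g^{(k)}(R_i)}{k!}E_k\big((W_{ij}-R_i)_{j\ne i}\big). \tag{13}
$$
Markov's polynomial inequality gives $|g^{(k)}|\le(2D^2)^k$ on $[0,1]$. Also, $k!^2\binom nk=\prod_{j=1}^kj(n+1-j)\ge n^k$. Since the products in (13) are conditionally orthogonal, its $k$th term has $L^2$ norm at most $\eta^k$, where $\eta=2D^2/\sqrt n\le1/2$.

Let $\mathcal F$ be generated by $s,t_1,\dots,t_Q$. The $\hat g_i$ are independent given $\mathcal F$, so
$$
\|\hat s-\mathbb E[\hat s\mid\mathcal F]\|_2\le Q^{-1/2}\|\hat g_1-g(R_1)\|_2=O(D^2/Q).
$$
Conditioning (13) on $\mathcal F$ replaces $W_{ij}-R_i$ by $B_j-s$. Therefore
$$
\mathbb E[\hat s\mid\mathcal F]-s=\frac1Q\sum_ig(R_i)+\frac1{Qn}\sum_{i\ne j}\big(1+g'(R_i)\big)(B_j-s)+\Delta,
$$
where $\|\Delta\|_2\le\sum_{k\ge2}\eta^k=O(D^4/Q)$.

Given $s$, the pairs $(R_i,B_i)$ are i.i.d. and $R_i$ is uniform. The first term thus has norm $(2KQ)^{-1/2}$. In the second term, both factors have conditional mean zero. Its $(i,j)$ summand is therefore orthogonal to all other summands except $(j,i)$, and the term has norm $O(D^2/Q)$. Altogether,
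$$
\|\hat s-s\|_2\le(2KQ)^{-1/2}+O(D^4/Q).
$$
Squaring proves the upper bound. ∎

## Appendix E. Proof of Theorem 5

*Lower bound.* Averaging a polynomial over the flips gives a polynomial of no larger degree in the noiseless responses, with no larger MSE. We may therefore take $\epsilon=0$.

We apply Lemma 7 with $h(t)=t(1-t)/2$, for which $\|h\|^2=1/120$ and $\|h'\|^2=-\langle t,h'\rangle=1/12$. The trace inequality of Warburton and Hesthaven (2003) states that
$$
\int_0^1R(t,t)^2\,dt\le K\iint_{0<t<s<1}R(s,t)^2\,ds\,dt
$$
for polynomials $R$ of degree at most $D$. Hence $\|[q]\|^2\le2K\|q\|^2$ on $\mathcal R$, and the Riesz representer $H^*\in\mathcal R$ of $q\mapsto\langle h,[q]\rangle$ satisfies $\|H^*\|^2\le K/60$.

Exchanging the arguments of $q$ negates its jump, so $H^*$ is antisymmetric. Polynomials have no jump, so $\psi(s)=\int_0^1H^*(s,t)\,dt$ is orthogonal to all polynomials of degree at most $D$. The function
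$$
H(s,t)=H^*(s,t)-\psi(s)+\psi(t)
$$
is therefore antisymmetric with zero marginals, satisfies (5) by Lemma 6, and has $\|H\|\le\|H^*\|$. Lemma 7 gives, for every design,
$$
\mathbf M_D(\mathbf t)\succeq\tfrac1{12}\big(\mathbf I+\tfrac K5\mathbf L\big)^{-1}.
$$

Write $\theta=\mathbf c^T\mathbf t$. Let $\mathbf g$ equal $+1$ on $B$ and the items $i_j$, and $-1$ elsewhere. Then $\mathbf c^T\mathbf g=2$, $\mathbf g^T\mathbf g=2n+2m$, and $\mathbf g^T\mathbf L\mathbf g=4m$. By Cauchy–Schwarz,
$$
\mathbf c^T\mathbf M_D(\mathbf t)\mathbf c\ge\frac{(\mathbf c^T\mathbf g)^2}{12\,\mathbf g^T(\mathbf I+\frac K5\mathbf L)\mathbf g}=\frac1{6(n+m+2Km/5)}.
$$
Since $Km=o(n)$, this is $(1-o(1))\operatorname{Var}\theta$.

*Upper bound.* Put $\gamma=1-2\epsilon$ and $w=n^{-1/2}\log^2n$. Define
$$
\hat s_j=\frac12+\frac1{2\gamma n}\sum_{i\in A}Y_{u_j,i},\qquad
\hat t_j=\frac12-\frac1{2\gamma n}\sum_{u\in B}Y_{u,i_j},
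$$
$$
X_j=\Big(\frac{\hat s_j-\hat t_j}w-\frac{Y_{u_j,i_j}}\gamma\Big)\mathbb 1\{|\hat s_j-\hat t_j|\le w\},\qquad
\hat\theta=\frac1{2m}\sum_{j=1}^mX_j .
$$
Let $\mathcal F$ be generated by the percentiles in $A\cup B$. Given $\mathcal F$, the $X_j$ are bounded and i.i.d. Fix $j$, write $s=t_{u_j}$ and $t=t_{i_j}$, and drop the index. The errors $e=\hat s-s$ and $e'=\hat t-t$ satisfy
$$
\mathbb E[e\mid\mathcal F]=\frac12-\frac1n\sum_{i\in A}t_i,\qquad
\mathbb E[e'\mid\mathcal F]=\frac12-\frac1n\sum_{u\in B}t_u,
$$
so $\mathbb E[e-e'\mid\mathcal F]=\theta$.

Let $\delta=2\gamma^{-1}\sqrt{\log n/n}$, so that $2\delta<w$ for large $n$. By Hoeffding's inequality, the event $\mathcal G=\{|e|,|e'|\le\delta\}$ has probability at least $1-4n^{-8}$.

Put $\chi(z)=\max\{-1,\min\{1,z/w\}\}$. On $\mathcal G$, the signs of $\hat s-\hat t$ and $s-t$ agree outside the window. Averaging $X$ over the flip of the linking response therefore gives, on $\mathcal G$,
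$$
\chi(\hat s-\hat t)-\operatorname{sign}(s-t)=\big[\chi(s-t)-\operatorname{sign}(s-t)\big]+\chi'(s-t)(e-e')+\Delta .
$$
The bracket has conditional mean zero by symmetry. The remainder satisfies $|\Delta|\le2\delta/w$ and vanishes unless $\big||s-t|-w\big|\le2\delta$, so it contributes $O(\delta^2/w)$.

For the middle term, $t$ is independent of $(s,e,\mathcal F)$. The integral $\int_0^1\chi'(s-t)\,dt$ lies in $[0,2]$ and equals $2$ for $s\in[w,1-w]$. The same holds with the roles of $s$ and $t$ exchanged. Off $\mathcal G$, all terms are $O(1/w)$. We conclude that
$$
\mathbb E[X\mid\mathcal F]=2\theta+O\big(\delta^2/w+w\delta+\mathbb P(\mathcal G^c\mid\mathcal F)/w\big).
$$
The error term has mean square $O(1/(n\log^2n))$.

Finally, on $\mathcal G$ we have $X=0$ unless $|s-t|\le2w$, so $\mathbb EX^2=O(w)$. The mean conditional variance of $\hat\theta$ is thus $O(w/m)=O(1/(n\log^2n))$. Adding the two contributions completes the proof. ∎
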